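# Convergence of the CGS Algorithm with Inexact Products and Rounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free trust region methods apply the conjugate gradient squared (CGS) algorithm to a Jacobian matrix known only through differences. We prove a convergence theorem for CGS which allows such errors, together with rounding errors. The matrix may be nonnormal, but a pseudospectrum must lie in a convex set that excludes zero. As long as a computable test shows no near-breakdown and the errors are below an inverse polynomial tolerance, the residual decreases at the rate per product that this set guarantees for GMRES. For a random shadow vector and a problem satisfying a regularity inequality, the hypothesis on near-breakdown is not needed, and CGS is forward stable with high probability. An example shows that the hypothesis cannot be dropped in general.

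**Key Words.** nonlinear equations, matrix-free methods, conjugate gradient squared algorithm, finite precision, breakdown

## 1. Introduction

Let $f:R^n\to R^n$ have a Jacobian matrix with Lipschitz constant $\ell$. Inexact Newton and trust region methods for $f(x)=0$ use an inner iteration which seeks a vector $d$ with

$$\|Jd+f\|\le\omega\|f\| \tag{1}$$

where $f=f(x)\neq 0$, $J=J(x)$ and $0<\omega<1$. Lukšan (Ref. 1) used a smoothed form of the CGS algorithm of Sonneveld (Ref. 2) for this purpose. His analysis assumes exact computations and no breakdown, and obtains (1) from termination after $n$ steps. He also tested a matrix-free version, which stores only a few vectors and uses differences such as

$$Jv\approx\frac{\|v\|}{\tau}\,\big[f(x+\tau v/\|v\|)-f(x)\big] \tag{2}$$

Finite termination is then lost. Our aim is to explain when, and how fast, such an iteration converges.

We scale the system so that $\|J\|=1$ and choose a shadow vector $g\in R^n$ with $\|g\|=1$. Put $d_0=0$, $r_0=u_0=p_0=-f$ and denote $\rho_j=g^Tr_j$, $\sigma_j=g^TJp_j$. The *inexact CGS algorithm* is the process

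$$
\begin{aligned}
\alpha_j&=(\rho_j+\delta\|r_j\|\theta)/(\sigma_j+\delta\|p_j\|\theta)\\
q_j&=u_j-\alpha_jJp_j+\delta(\|u_j\|+|\alpha_j|\|p_j\|)\theta\\
d_{j+1}&=d_j+\alpha_j(u_j+q_j)+\delta(\|d_j\|+|\alpha_j|\|u_j+q_j\|)\theta\\
r_{j+1}&=r_j-\alpha_jJ(u_j+q_j)+\delta(\|r_j\|+|\alpha_j|\|u_j+q_j\|)\theta\\
\beta_j&=(\rho_{j+1}+\delta\|r_{j+1}\|\theta)/(\rho_j+\delta\|r_j\|\theta)\\
u_{j+1}&=r_{j+1}+\beta_jq_j+\delta(\|r_{j+1}\|+|\beta_j|\|q_j\|)\theta\\
p_{j+1}&=u_{j+1}+\beta_j(q_j+\beta_jp_j)+\delta(\|u_{j+1}\|+|\beta_j|\|q_j\|+\beta_j^2\|p_j\|)\theta
\end{aligned}\tag{3}
$$

Each occurrence of $\theta$ is a separate real scalar or vector of norm at most one, and is otherwise arbitrary. Formula (2) gives $\delta=\ell\tau/(2\|J\|)$. Floating point arithmetic with a stored matrix gives a $\delta$ equal to the unit roundoff times a polynomial in $n$.

The computed coefficients define polynomials by $\phi_0=\pi_0=1$ and

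$$\begin{pmatrix}\phi_{j+1}\\ \pi_{j+1}\end{pmatrix}=T_j\begin{pmatrix}\phi_j\\ \pi_j\end{pmatrix},\qquad T_j(z)=\begin{pmatrix}1&0\\1&\beta_j\end{pmatrix}\begin{pmatrix}1&-\alpha_jz\\0&1\end{pmatrix} \tag{4}$$

Thus $\phi_j(0)=1$ and $\deg(\pi_j-\phi_j)<j$. Let $\mu(\psi)=g^T\psi(J)r_0$. If $\delta=0$, then $r_j,u_j,p_j$ are obtained by applying $\phi_j^2,\phi_j\pi_j,\pi_j^2$, evaluated at $J$, to $r_0$, and

$$\mu(\psi\phi_j)=\mu(z\psi\pi_j)=0\qquad\text{for }\deg\psi<j \tag{5}$$

(see Refs. 2-3).

A bound on the condition number alone does not allow any transpose-free method to converge quickly (Ref. 4). We use the following assumption on $J$.

(A1) There are $\eta>0$ and a compact convex set $K\subset\{z\in\mathbb C:|z|\le2\}$ such that $\operatorname{dist}(0,K)\ge\eta$ and $\|(zI-J)^{-1}\|\le1/\eta$ for every $z$ not in the interior of $K$.

Necessarily $\eta\le1$. If the field of values of $J$ excludes zero, its closed $\eta$-neighbourhood is admissible for small $\eta$. Let $\Psi$ map the exterior of $K$ conformally onto $\{|w|>1\}$, with $\Psi(\infty)=\infty$. We write

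$$\gamma=1/|\Psi(0)|<1,\qquad \|\psi\|_K=\max_K|\psi|$$

The number $\gamma$ is the asymptotic factor per product in the standard bound for GMRES based on $K$ (see Ref. 5).

The second assumption says that the divisors in (3) are not too small. It can be monitored during the computation.

(A2) There is $\Lambda\ge1$ such that, for $0\le j\le k$, we have $\rho_j\ne0$ and

$$\max(\|r_j\|,\|u_j\|,\|p_j\|)\le\Lambda|\rho_j|,\qquad|\alpha_j|\le\Lambda$$

Our main result, Theorem 2.1, states that (A1) and (A2) imply

$$\|r_j\|\le C\Lambda^3\eta^{-4}\gamma^{2j}\|f\|$$

until a relative accuracy $\epsilon$ is reached, provided that $1/\delta$ exceeds a fixed polynomial in $k,\Lambda,1/\eta,1/\epsilon$. One step uses two products, so the factor per product is $\gamma$. The required number of correct digits grows only logarithmically with the number of steps. Thus, under (A1) and at this precision, near-breakdown is the only possible cause of failure. Theorem 3.1 removes (A2) for random $g$ under a regularity assumption on $J$ and $f$. Theorem 4.1 shows that (A2) cannot simply be omitted.

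For symmetric matrices, a theory of perturbed Lanczos and conjugate gradient recurrences is due to Paige and Greenbaum (Refs. 6-7). Chen and Trogdon (Ref. 8), following Knizhnerman, proved forward stability for regular spectral distributions. These results are the models for Theorems 2.1 and 3.1, but their proofs use positivity, which CGS lacks. In the nonsymmetric case, Bai (Ref. 9) extended the error analysis of Paige. Tong and Ye (Ref. 10) bounded finite precision BiCG residuals by expressions involving the conditioning of the computed basis. Refs. 11-13 control the gap between true and updated residuals. Joubert (Ref. 14) studied random shadow vectors as a remedy for exact breakdown. We know of no earlier convergence rate for inexact CGS with a polynomial error tolerance.

Our proof encodes the computed vectors in $2\times2$ projections depending analytically on $z$. In exact arithmetic these are the diagonal Green's matrices familiar from the theory of Jacobi operators (Ref. 15). Their recurrence uses only the formulas for $\alpha_j$ and $\beta_j$, so it survives the loss of (5). Orthogonality on circles enclosing the pseudospectrum then takes the place of positivity. The role of convexity was suggested by a theorem of Gonchar on Padé approximants without poles (Ref. 16).

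## 2. Convergence of the Inexact CGS Algorithm

The letter $C$ denotes positive absolute constants, which may differ from place to place. We write $\|\cdot\|_F$ for the Frobenius norm and $e_1,e_2$ for the coordinate vectors of $\mathbb C^2$. Put

$$B=\frac{2(k+1)\Lambda}{\eta},\qquad \beta_*=\min\Big(1,\ \min_{j<k}|\rho_{j+1}/\rho_j|\Big),\qquad B_*=B/\beta_*$$

In Lemmas 2.1-2.4 we assume (A1), (A2) and $\delta\le B_*^{-C}$ with $C$ sufficiently large. The symbol $O(\delta_*)$ denotes a quantity of norm at most $\delta B_*^C$. The number $\beta_*$ will be eliminated in Theorem 2.1.

Let $K_0$ be the convex hull of the set where the least singular value of $zI-J$ is at most $\eta/2$. This singular value is a 1-Lipschitz function of $z$ and $K$ is convex. Hence $K_0\subset K$ and $\operatorname{dist}(K_0,\partial K)\ge\eta/2$. Let $\Omega$ be the complement of $K_0$, including infinity, and let $\Omega_1=\{z\in\Omega:|z|\le100/\eta\}$.

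**Lemma 2.1** There are $2\times2$ matrix functions $P_0,\dots,P_k$, analytic in $\Omega$, whose values are projections of rank one and norm at most $L=C\Lambda/\eta$, such that

$$P_{j+1}T_j-T_jP_j=O(\delta_*)\quad\text{in }\Omega_1 \tag{6}$$

$$P_j(\infty)=\begin{pmatrix}1&-1\\0&0\end{pmatrix},\qquad P_j(0)e_2=e_2 \tag{7}$$

$$P_0e_1=(F_0,\ F_0-1)^T,\qquad F_0(z)=z\,g^T(zI-J)^{-1}r_0/\rho_0 \tag{8}$$

Proof: For a vector $v$ define the function $R(v)=g^TJ(zI-J)^{-1}v$. It is bounded by $2\|v\|/\eta$ in $\Omega$, vanishes at infinity and equals $-g^Tv$ at zero. Moreover

$$R(Jv)+g^TJv=zR(v) \tag{9}$$

Define the symmetric matrix

$$X_j=\begin{pmatrix}R(r_j)+\rho_j&R(u_j)+\rho_j/2\\R(u_j)+\rho_j/2&R(p_j)\end{pmatrix}$$

Suppose first that $\delta=0$. From (9) and $\alpha_j\sigma_j=\rho_j$ we get

$$R(q_j)-\rho_j/2=R(u_j)+\rho_j/2-\alpha_jzR(p_j)$$

$$R(r_{j+1})+\rho_{j+1}=R(r_j)+\rho_j-\alpha_jzR(u_j+q_j)$$

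Thus congruence by the right factor of $T_j$ in (4) transforms $X_j$ into

$$\begin{pmatrix}R(r_{j+1})+\rho_{j+1}&R(q_j)-\rho_j/2\\R(q_j)-\rho_j/2&R(p_j)\end{pmatrix}$$

Since $\beta_j\rho_j=\rho_{j+1}$, congruence by the left factor transforms this matrix into $X_{j+1}$. Also $\det T_j=\beta_j$ and $\det X_0=-\rho_0^2/4$. Therefore, without using (A2),

$$X_{j+1}=T_jX_jT_j^T,\qquad\det X_j=-\rho_j^2/4\qquad\text{if }\delta=0 \tag{10}$$

Now let $\delta>0$. By (A2), every vector error in step $j$, apart from that in $d_{j+1}$, is at most $\delta B^C|\rho_j|$. The same holds for $|\alpha_j\sigma_j-\rho_j|$, and

$$|\beta_j\rho_j/\rho_{j+1}-1|\le C\delta\Lambda \tag{11}$$

The calculation above therefore gives $\|X_{j+1}-T_jX_jT_j^T\|\le\delta B^C|\rho_j|$ in $\Omega_1$.

Put $S=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $N_j=2X_jS/\rho_j$. The identity $T_j^TS=\beta_jST_j^{-1}$ yields

$$N_{j+1}=T_jN_jT_j^{-1}+O(\delta_*)\quad\text{in }\Omega_1 \tag{12}$$

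The matrices $N_j$ have trace zero and norm at most $C\Lambda/\eta$. Summing the changes of their determinants gives $\det N_j=-1+O(\delta_*)$ in $\Omega_1$, and in $\Omega$ by the maximum principle. With the principal square root, the matrices

$$P_j=\tfrac12\big(I+N_j/\sqrt{-\det N_j}\,\big)$$

are therefore analytic projections of rank one, and they satisfy (6). Formula (8) and the value at infinity follow by substitution.

At $z=0$ both $T_j$ and $N_j$ are lower triangular. By (12), the last diagonal entry of $N_j(0)$ differs by $O(\delta_*)$ from that of $N_0(0)$, which is one. This entry must then equal $\sqrt{-\det N_j(0)}$, so $P_j(0)e_2=e_2$. □

Choose square roots of the numbers $\beta_j$ and put $\hat T_j=\beta_j^{-1/2}T_j$, so that $\det\hat T_j=1$. For $0\le i\le j\le k$ define

$$\Phi_{ji}=\hat T_{j-1}\cdots\hat T_i,\qquad W_{ji}=P_j\hat T_{j-1}P_{j-1}\cdots P_{i+1}\hat T_iP_i$$

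with $\Phi_{ii}=I$ and $W_{ii}=P_i$. We have $T_j=(1,1)^T(1,-\alpha_jz)+\beta_je_2e_2^T$. By (7), both $P_{j+1}(1,1)^T$ and $e_2^TP_j$ vanish at infinity. Hence $P_{j+1}T_jP_j$ vanishes there, and

$$W_{ji}(z)=O(z^{-(j-i)})\quad\text{as }z\to\infty \tag{13}$$

Note that (13) holds exactly, in spite of the errors. The next lemma is the main step.

**Lemma 2.2** For $0\le i\le j\le k$ we have, on $\partial K$,

$$\|W_{ji}\|\le40L/\eta,\qquad\Phi_{j0}^{-1}W_{j0}=P_0+O(\delta_*) \tag{14}$$

Proof: We begin with a pointwise estimate. Fix $z\in\Omega_1$. Choose $V_j$ with $\det V_j=1$, $V_j^{-1}P_jV_j=\operatorname{diag}(1,0)$ and columns of equal length. The sine of the angle between these columns is $1/\|P_j\|$, so

$$\|V_j\|_F^2=\|V_j^{-1}\|_F^2\le2L$$

Let $\lambda_j$ be the first diagonal entry of $V_{j+1}^{-1}\hat T_jV_j$. This matrix has determinant one and entries bounded by $B_*^C$. Its off-diagonal entries are $O(\delta_*)$ by (6). Consequently

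$$\lambda_jV_{j+1}^{-1}\hat T_jV_j=\operatorname{diag}(\lambda_j^2,1)+E_j,\qquad\|E_j\|\le\varepsilon:=\delta B_*^C \tag{15}$$

Put $w_{ji}=\lambda_i\cdots\lambda_{j-1}$. Then $W_{ji}=w_{ji}V_j\operatorname{diag}(1,0)V_i^{-1}$, which gives

$$|w_{ji}|/(2L)\le\|W_{ji}\|_F\le2L|w_{ji}| \tag{16}$$

Suppose that a number $G\ge1$ satisfies

$$|w_{j'i'}|\le G\quad\text{for }i\le i'\le j'\le j,\qquad2k\varepsilon G^4\le1 \tag{17}$$

Multiply the matrices (15) and expand. Every run of consecutive diagonal factors has norm at most $G^2$. Hence

$$w_{ji}V_j^{-1}\Phi_{ji}V_i=\operatorname{diag}(w_{ji}^2,1)+E,\qquad\|E\|\le G^2\big[(1+\varepsilon G^2)^k-1\big]\le2k\varepsilon G^4 \tag{18}$$

Thus $w_{ji}(\Phi_{ji}-W_{ji})=V_j(\operatorname{diag}(0,1)+E)V_i^{-1}$, and (16) implies

$$\|W_{ji}\|_F\,\|\Phi_{ji}-W_{ji}\|_F\le8L^2 \tag{19}$$

The right-hand side does not depend on $G$.

Next fix $z_0\in\partial K$. Let $y$ be its nearest point in $K_0$, and put $t=32/\eta$ and $c=y-t(z_0-y)/|z_0-y|$. Convexity gives $|z-c|^2\le t^2+16$ for $z\in K_0$. Hence $K_0$ lies within distance $t+\eta/4$ of $c$, while $|z_0-c|\ge t+\eta/2$. Let $\Gamma$ be the circle with centre $c$ and radius $a=t+5\eta/12$. Both $\Gamma$ and the concentric circle of radius $a-\eta/12$ lie in $\Omega_1$. For $j>i$, (13) gives an expansion

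$$W_{ji}(z)=\sum_{m\ge1}A_m\Big(\frac a{z-c}\Big)^m$$

Since $\Phi_{ji}$ is a polynomial, the mean of $\operatorname{tr}(W_{ji}^*\Phi_{ji})$ over $\Gamma$ is zero. If (17) holds everywhere on $\Gamma$, then (19) gives

$$\sum_m\|A_m\|_F^2=\operatorname*{mean}_\Gamma\|W_{ji}\|_F^2=\Big|\operatorname*{mean}_\Gamma\operatorname{tr}\big(W_{ji}^*(\Phi_{ji}-W_{ji})\big)\Big|\le8L^2 \tag{20}$$

On the smaller circle we have the trivial bound $\|W_{ji}\|_F\le B_*^{Ck}$. Therefore $\|A_m\|_F\le B_*^{Ck}(1-\eta^2/400)^m$, and these norms sum to at most one over $m>B_*^C$. The Cauchy-Schwarz inequality and (20) bound the remaining terms. By (16), the inequality (20) thus implies

$$|w_{ji}|\le G_0:=B_*^{C}\quad\text{on }\Gamma \tag{21}$$

where $G_0$ does not depend on $G$.

We now prove (20) and (21) by induction on $j-i$, starting from $w_{ii}=1$. If (21) holds for shorter products, then the first part of (17) holds on $\Gamma$ with $G=G_0B_*^C$, because a single factor $\lambda_j$ is at most $B_*^C$. The second part holds by the assumption on $\delta$. Hence (20) and (21) hold for the present product, with the same $G_0$.

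Since $|z_0-c|/a\ge1+\eta^2/400$, the Cauchy-Schwarz inequality and (20) give $\|W_{ji}(z_0)\|\le40L/\eta$. This is also true for $j=i$.

Finally, this bound and (16) show that (17) holds at $z_0$ with $G=80L^2/\eta$. Take adjugates in (18) with $i=0$ and use $\det\Phi_{j0}=1$. We obtain

$$\Phi_{j0}^{-1}W_{j0}=V_0\big(\operatorname{diag}(1,w_{j0}^2)+\operatorname{adj}E\big)\operatorname{diag}(1,0)V_0^{-1}=P_0+O(\delta_*)$$

□

**Lemma 2.3** We have

$$\|r_j\|\le C\Lambda^3\eta^{-4}\gamma^{2j}\|f\|,\qquad0\le j\le k \tag{22}$$

$$\|Jd_j+f+r_j\|\le\delta B^C\|f\|,\qquad0\le j\le k+1 \tag{23}$$

Proof: By (13), the function $\Psi^jW_{j0}$ is analytic outside $K$, including infinity. The maximum principle and (14) give $\|W_{j0}(0)\|\le40L\gamma^j/\eta$. On the other hand, $\hat T_i(0)e_2=\beta_i^{1/2}e_2$ and $P_i(0)e_2=e_2$. Therefore

$$|\beta_0\cdots\beta_{j-1}|=\|W_{j0}(0)e_2\|^2\le(40L/\eta)^2\gamma^{2j}$$

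By (11), the left-hand side is at least $|\rho_j/\rho_0|/2$. Now (22) follows from $\|r_j\|\le\Lambda|\rho_j|$ and $|\rho_0|\le\|f\|$.

By (22), (A2) and (3), the vectors $r_j$, $\alpha_j(u_j+q_j)$ and $d_j$ have norms at most $B^C\|f\|$ for $j\le k$. The vector $Jd_j+f+r_j$ is initially zero and changes only through the errors in the updates of $d_j$ and $r_j$. Summing these errors, as in Ref. 11, proves (23). □

The following lemma is a backward error statement. The computed polynomials are the exact ones for a nearby functional.

**Lemma 2.4** There is a linear functional $\tilde\mu$ such that (5) holds with $\tilde\mu$ in place of $\mu$ for $0\le j\le k$, and

$$|\tilde\mu(\psi)-\mu(\psi)|\le\delta B_*^C\|f\|\,\|\psi\|_K \tag{24}$$

for all polynomials $\psi$.

Proof: The matrix $\Phi_{k0}^{-1}$ is a polynomial of degree at most $k$. By (13), $y=\Phi_{k0}^{-1}W_{k0}e_1$ is analytic outside $K$, including infinity. By (14) and the maximum principle, it differs there from (8) by $O(\delta_*)$. In particular $y_1-y_2=1+O(\delta_*)$, and we can write

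$$y/(y_1-y_2)=(F,\ F-1)^T,\qquad F=F_0+O(\delta_*)$$

The range of $P_k(0)$ is spanned by $e_2$, and $\Phi_{k0}(0)$ is lower triangular. Hence $F(0)=0$. Define

$$\tilde\mu(\psi)=\frac{\rho_0}{2\pi i}\oint_{\partial K}\psi(z)F(z)\,\frac{dz}z$$

The same formula with $F_0$ gives $\mu$, so (24) holds.

Consider the vector

$$Y_j=T_{j-1}\cdots T_0\,(F,\ F-1)^T=F\,(\phi_j,\pi_j)^T-T_{j-1}\cdots T_0\,e_2$$

It is a constant multiple of $\Phi_{kj}^{-1}W_{k0}e_1/(y_1-y_2)$, so $Y_j=O(z^{-j})$ at infinity. Its first component vanishes at zero. Its second component is $O(z^{-j-1})$. For $j=k$ this follows from (7). For $j<k$ it follows from $Y_j=T_j^{-1}Y_{j+1}$, since the second row of $T_j^{-1}$ is constant.

Let $\deg\psi<j$. Multiply the first component of $Y_j$ by $\psi/z$ and the second by $\psi$. Both products are analytic outside $K$ and are $O(z^{-2})$, so their integrals over $\partial K$ vanish. The terms not containing $F$ are analytic in $K$ and contribute nothing. This proves (5) for $\tilde\mu$. □

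**Theorem 2.1** There is an absolute constant $C$ with the following property. Let (A1) and (A2) hold, let $0<\epsilon\le1$, and let $B=2(k+1)\Lambda/\eta$. Suppose that $\|r_j\|\ge\epsilon\|f\|$ for $0\le j\le k$ and that

$$\delta\le(\epsilon/B)^C \tag{25}$$

Then, for any shadow vector and any errors in (3) for which these hypotheses hold:

(a) $\|r_j\|\le C\Lambda^3\eta^{-4}\gamma^{2j}\|f\|$ for $0\le j\le k$.

(b) $\|Jd_j+f\|\le\|r_j\|+\epsilon\|f\|$ for $0\le j\le k+1$.

(c) The computed polynomials $\phi_j,\pi_j$, $j\le k$, satisfy (5) exactly for a functional $\tilde\mu$ with $|\tilde\mu(\psi)-\mu(\psi)|\le\delta(B/\epsilon)^C\|f\|\|\psi\|_K$.

Proof: Statement (a) is true for $j=0$. Suppose that it holds for $j<m$, where $m\le k$. For these $j$ we have $|\rho_j|\le C\Lambda^3\eta^{-4}\|f\|$ and $|\rho_{j+1}|\ge\epsilon\|f\|/\Lambda$. Hence the number $\beta_*$ belonging to the first $m$ steps is at least $\epsilon\eta^4/(C\Lambda^4)$.

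By (25), the lemmas apply with $m$ in place of $k$. The constant in (22) does not depend on $\beta_*$, so (a) holds for $j=m$ with the same constant. This proves (a) and shows that the lemmas apply to all $k$ steps. Statements (b) and (c) follow from (23) and (24). □

## 3. Random Shadow Vectors

In this section $k\ge1$, $0<\zeta<1$, and $g$ is uniformly distributed on the unit sphere. We shall replace (A2) by the following assumption on the problem itself.

(A3) $\|\psi\|_K\|f\|\le M\|\psi(J)f\|$ for all real polynomials $\psi$ of degree at most $2k+2$.

Put $B_1=2knM/(\eta\zeta)$, with $M=1$ in Lemma 3.1. We write $a\lesssim b$ if $a\le B_1^Cb$, and $a\asymp b$ if also $b\lesssim a$.

We use an inequality of Kane (Ref. 17). If $H$ is a nonzero real polynomial of degree $m\ge 1$ and $s,s'$ are independent standard Gaussian vectors, then

$$\Pr\big(|H(s)|\le t\,|\nabla H(s)^Ts'|\big)\le Cm^2t$$

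Conditioning on $s$ gives the same bound, with a different $C$, for the event $|H(s)|\le t\|\nabla H(s)\|$.

The first lemma shows that (A2) is typical in exact arithmetic, even without (A3).

**Lemma 3.1** Let (A1) hold, let $\delta=0$, and let $f,Jf,\dots,J^{2k+2}f$ be linearly independent. With probability at least $1-\zeta$, (A2) holds with $\Lambda\lesssim1$, and $|\sigma_j|\asymp|\rho_j|$ for $j\le k$.

Proof: Write $g=s/\|s\|$ with $s$ standard Gaussian, and put

$$H_j=\det(s^TJ^{a+b}r_0)_{0\le a,b<j},\qquad H_j'=\det(s^TJ^{a+b+1}r_0)_{0\le a,b<j}$$

By linear independence, $H_1,\dots,H_{k+2}$ and $H_1',\dots,H_{k+1}'$ are nonzero polynomials in $s$. Almost surely none vanishes, and then no breakdown occurs in the steps considered (Ref. 3).

If $\hat\phi_j$ is the monic multiple of $\phi_j$, then $H_{j+1}/H_j=s^T\hat\phi_j(J)^2r_0$. Differentiate with respect to $s$. Derivatives of $\hat\phi_j$ have degree less than $j$ and drop out by (5). The same argument applies to $\pi_j$. Thus

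$$\nabla\log|H_{j+1}/H_j|=\frac{r_j}{s^Tr_j},\qquad\nabla\log|H'_{j+1}/H'_j|=\frac{Jp_j}{s^TJp_j}$$

Apply Kane's inequality to each determinant and Markov's inequality to $\|s\|^2$, and use $\|J^{-1}\|\le1/\eta$. With probability at least $1-\zeta$ we get

$$\|r_j\|\lesssim|\rho_j|\quad(j\le k+1),\qquad\|p_j\|\lesssim|\sigma_j|\quad(j\le k)$$

The determinant identity in (10) now gives, in $\Omega$,

$$|R(u_j)|\,|R(u_j)+\rho_j|=|R(r_j)+\rho_j|\,|R(p_j)|\lesssim|\rho_j\sigma_j| \tag{26}$$

By (5), $g^Tu_j=\rho_j$ and $g^TJu_j=\sigma_j$. Hence $R(u_j)$ equals $-\rho_j$ at zero and vanishes at infinity. At some point of $\Omega$ its modulus is $|\rho_j|/2$, and there (26) gives $|\rho_j|\lesssim|\sigma_j|$. Consequently (26) implies $|R(u_j)|\lesssim|\rho_j\sigma_j|^{1/2}$ throughout $\Omega$. The coefficient of $1/z$ in $R(u_j)$ is $\sigma_j$, so Cauchy's estimate gives $|\sigma_j|\lesssim|\rho_j|$.

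We have shown that $|\alpha_j|\asymp1$ and $\|X_j\|\lesssim|\rho_j|$. The first diagonal entry of $X_{j+1}$ is $(1,-\alpha_jz)X_j(1,-\alpha_jz)^T$, and its value at infinity is $\rho_{j+1}$. Bounding it on $|z|=3$ gives $\|r_{j+1}\|\lesssim|\rho_{j+1}|\lesssim|\rho_j|$. Finally,

$$2\alpha_jJu_j=r_j-r_{j+1}+\alpha_j^2J^2p_j$$

implies $\|u_j\|\lesssim|\rho_j|$. □

**Theorem 3.1** Let (A1) and (A3) hold. With probability at least $1-\zeta$ the following is true for all $\delta\le B_1^{-C}$ and all choices of the errors in (3), even those depending on $g$. The first $k$ steps are defined and, for $j\le k$,

$$\|r_j-\bar r_j\|\le\delta B_1^C\|\bar r_j\| \tag{27}$$

$$\|Jd_j+f\|\le B_1^C(\gamma^{2j}+\delta)\|f\|\le B_1^C\big(M\|r^G_{2j}\|+\delta\|f\|\big) \tag{28}$$

Here $\bar r_j$ is the exact CGS residual and $r^G_{2j}$ is the exact GMRES residual after $2j$ products.

Proof: Let $\|f\|=1$ and mark all exact quantities by bars. Assumption (A3) implies the linear independence required in Lemma 3.1, and we work on the event given there. Cauchy's formula gives $\|\psi(J)\|\le2\|\psi\|_K/\eta$. The maximum principle for $\psi/\Psi^m$ gives

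$$\|\psi\|_K\ge\gamma^m\qquad\text{if }\deg\psi\le m,\ \psi(0)=1 \tag{29}$$

Also $\gamma\ge\eta$, because $K$ contains a disc of radius $\eta$ about an eigenvalue.

From (29), (A3), Lemma 3.1 and (22) with $\delta=0$ we obtain

$$\gamma^{2j}\le\|\bar\phi_j\|_K^2\lesssim\|\bar r_j\|\lesssim|\bar\rho_j|\lesssim\gamma^{2j},\qquad\|\bar\pi_j\|_K^2\lesssim\|\bar p_j\|\lesssim|\bar\sigma_j|\lesssim\|\bar\pi_j\|_K^2$$

Since $|\bar\sigma_j|\asymp|\bar\rho_j|$, all these quantities are $\asymp\gamma^{2j}$.

Let $\Delta$ be the largest, over $j\le k$, of the numbers

$$\frac{\|r_j-\bar r_j\|}{\gamma^{2j}},\quad\frac{\|u_j-\bar u_j\|}{\gamma^{2j}},\quad\frac{\|p_j-\bar p_j\|}{\gamma^{2j}},\quad\frac{\|\phi_j-\bar\phi_j\|_K}{\gamma^j},\quad\frac{\|\pi_j-\bar\pi_j\|_K}{\gamma^j}$$

Choose $\Delta_0=B_1^{-C}$ so that $\Delta\le\Delta_0$ keeps $\rho_j$ and $\sigma_j$ within a factor two of their exact values. We claim that

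$$\Delta\le\Delta_0\quad\Longrightarrow\quad\Delta\lesssim\delta \tag{30}$$

If $\Delta\le\Delta_0$, then (A2) holds with $\Lambda\lesssim1$, and $\beta_*\gtrsim1$. Thus Lemmas 2.1-2.4 apply, with $B_*\lesssim1$.

Consider first the polynomials. Since $\phi_j-\bar\phi_j$ vanishes at zero, we can write it as $\sum_{i<j}c_iz\bar\pi_i$. By (5) and Lemma 2.4,

$$c_i\bar\sigma_i=\mu(\phi_j\bar\pi_i)=(\mu-\tilde\mu)(\phi_j\bar\pi_i)$$

Hence $|c_i|\lesssim\delta\gamma^{j-i}$ and $\|\phi_j-\bar\phi_j\|_K\lesssim\delta\gamma^j$. Similarly, write $\pi_j=\sum_{i\le j}c_i'\bar\pi_i$. For $i<j$ we have $c_i'\bar\sigma_i=(\mu-\tilde\mu)(z\pi_j\bar\pi_i)$, so $|c_i'|\lesssim\delta\gamma^{j-i}$. The polynomials $\pi_j$ and $\phi_j$ have the same leading coefficient, so $c_j'=\mu(\phi_j\bar\phi_j)/\bar\rho_j$ and $|c_j'-1|\lesssim\delta$. Therefore $\|\pi_j-\bar\pi_j\|_K\lesssim\delta\gamma^j$.

Consider next the vectors. On $\partial K$, the images under $\Phi_{j0}$ of the two vectors $(1,1)^T$ and $\Phi_{j0}^{-1}W_{j0}e_1$ have norms $\lesssim1$. This follows from $\Delta\le\Delta_0$ for the first and from (14) for the second. By (8) and (14), these two vectors have norms $\lesssim1$ and determinant $-1+O(\delta_*)$. Hence $\|\Phi_{j0}\|\lesssim1$ on $K$. Since $\Phi_{ji}=\Phi_{j0}\Phi_{i0}^{-1}$ and the determinants equal one,

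$$\|T_{j-1}\cdots T_i\|\lesssim\gamma^{j-i}\quad\text{on }K \tag{31}$$

With the computed coefficients held fixed, (3) is a linear recurrence for $(r_j,u_j,p_j)$. The error introduced in the $i$th triple is $\lesssim\delta\gamma^{2i}$. It reaches the $j$th triple through products of two entries of (31), evaluated at $J$, so its contribution is $\lesssim\delta\gamma^{2j}$. Without these errors, the triple would be $(\phi_j^2,\phi_j\pi_j,\pi_j^2)(J)\,r_0$. Together with the estimates for the polynomials, this proves (30).

Now fix the quantities $\theta$ in (3), taking zero for any not yet specified, and multiply all of them by $t\in[0,1]$. While $\Delta\le\Delta_0$, all divisors stay away from zero and the process depends continuously on $t$. At $t=0$ we have $\Delta=0$. By (30) and the assumption on $\delta$, the value $\Delta_0$ is never reached. Thus the process is defined at $t=1$, and $\Delta\lesssim\delta$.

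This proves (27). The first inequality in (28) follows from (22) and (23), and the second from (A3) and (29). □

Assumption (A3) holds with a moderate $M$ when the problem resolves the boundary of $K$. To make this precise, let $K_1$ be a compact convex subset of the closed unit disc, symmetric about the real axis, which contains the field of values of $J$ but not zero. Let $D>0$ be its diameter. Put

$$m=2k+2,\qquad\eta=\min\big(D/m^2,\ \operatorname{dist}(0,K_1)/2\big)$$

and let $K$ be the closed $\eta$-neighbourhood of $K_1$. Then (A1) holds. Call $Z\subset K_1$ a *net* if every point of $\partial K_1$ is within $D/(4em^2)$ of $Z$.

**Corollary 3.1** (a) Let $J$ be normal. Suppose that the eigenvalues on whose eigenspaces $f$ has projections of norm at least $w\|f\|$ form a net. Then Theorem 3.1 applies with $M=C/w$.

(b) For any $J$ with field of values in $K_1$, one can append $O(k^2)$ uncoupled linear equations so that Theorem 3.1 applies to the enlarged system with $M=Ck$.

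Proof: Pommerenke (Ref. 18) proved that $\|\psi'\|_E\le em^2\|\psi\|_E/(2\operatorname{cap}E)$ for a connected compact set $E$ and $\deg\psi\le m$. Since $\operatorname{cap}K_1\ge D/4$, Taylor's formula gives

$$\|\psi\|_K\le e^{2e}\|\psi\|_{K_1}\le2e^{2e}\max_Z|\psi|$$

for every net $Z$. This proves (a).

For (b), choose a symmetric net with $O(k^2)$ points. Append a real normal matrix with these eigenvalues, made of blocks of order at most two. Give it a right-hand side of norm $\|f\|$ whose eigencomponents have equal moduli. The last inequality then gives (A3). □

## 4. The Matrix-Free Inner Iteration and an Example

We return to (1) and (2). Ref. 1 assumes a bounded condition number and an angle condition between $f$ and $Jf$. If the angle condition is required for all vectors, these two assumptions give

$$v^TJv\ge\nu\|J\|\|v\|^2\qquad\text{for all }v\in R^n \tag{32}$$

with some $\nu>0$.

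**Corollary 4.1** Let (32) hold and let $\Lambda\ge1$. Apply CGS with the products (2), the other operations being exact, and put

$$k=\Big\lceil\frac C\nu\log\frac{2\Lambda}{\nu\omega}\Big\rceil,\qquad\tau\le\frac{\|J\|}{\ell}\Big(\frac{\nu\omega}{2\Lambda}\Big)^C$$

Then, within $k$ steps, either the test (A2) fails or $\|r_j\|<\omega\|f\|/2$. If the latter occurs first, $d_j$ satisfies (1). Neither $k$ nor the bound on $\tau$ involves $n$.

Proof: With $\|J\|=1$, take $\eta=\nu/4$ and $K=\{z:\operatorname{Re}z\ge3\nu/4,\ |z|\le5/4\}$. Then (A1) holds. The set $K-3\nu/4$ lies in the rectangle $[0,2]\times[-2,2]$. By Hopf's lemma, the Green function of the exterior of this rectangle is at least $x/C$ at the points $-x$, $0<x\le1$. Hence $\log(1/\gamma)\ge\nu/C$. Now apply parts (a) and (b) of Theorem 2.1 with $\epsilon=\omega/2$. □

The smoothing used in Ref. 1 does not affect the recurrences (3). If it is carried out exactly, its updated residual is no larger than any previous $\|r_j\|$, so it obeys the same upper bounds.

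We conclude by showing that a hypothesis such as (A2) or (A3) is needed, even for symmetric positive definite matrices.

**Theorem 4.1** Fix $k\ge3$ and put $m=2k+1$. For small $h>0$ let

$$J=\operatorname{diag}(1,1,h,2h,\dots,mh),\qquad r_0=(1,0,1,\dots,1)^T$$

For $g=r_0/\|r_0\|$, and for almost every fixed unit vector $g$, there are errors in (3) with $\delta=O(h^{k-2})$ which cause breakdown before $d_{k+1}$ is formed. All true residuals up to that point exceed a positive constant depending only on $k$. The constant in the bound on $\delta$ depends on $k$ and $g$.

Proof: Let $a_l$ be the Hankel determinant of order $l$ of the functional $\psi\mapsto\sum_{i=1}^mg_{i+2}\psi(i)$. Assume $g_1a_{k-2}\ne0$, which holds for the stated shadow vectors.

In the plane of the first two coordinates, the vectors $e_1$ and $v=(-g_2,g_1)^T$ form a basis. For real $t$ define

$$Ee_1=|t|^{1/2}v,\qquad Ev=\operatorname{sgn}(t)|t|^{1/2}e_1$$

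and let $E$ vanish on the other coordinates. Exact CGS for $J+E$ is an instance of (3) with $\delta=\|E\|=O(|t|^{1/2})$. Its functional is

$$\psi\mapsto\frac{g_1}2\big[\psi(1+\sqrt t)+\psi(1-\sqrt t)\big]+\sum_{i=1}^mg_{i+2}\psi(ih)$$

By the Cauchy-Binet formula, its Hankel determinant $H_k$ is the sum, over sets of $k$ nodes, of the product of their weights times the squared Vandermonde determinant. Put $t=xh^{2(k-2)}$ and group the sets according to whether they contain two, one or none of the nodes $1\pm\sqrt t$. Uniformly for bounded $x$,

$$h^{-(k-1)(k-2)}H_k\to g_1^2a_{k-2}\,x+g_1a_{k-1}\qquad\text{as }h\to0$$

The determinant is real and continuous in $x$, so it vanishes at some bounded $x$ for every small $h$. For this choice, either breakdown occurs earlier, or $\rho_{k-1}=0$ and $\beta_{k-1}$ is undefined.

The last $m$ components of each available true residual are $-\psi(ih)$, where $\psi(0)=1$ and $\deg\psi\le2k<m$. Their norm has a positive lower bound independent of $h$. □

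The condition number in this example is $1/h$ and $k$ is arbitrary. Hence no tolerance that is inverse polynomial in the condition number protects CGS against all errors.

Our results leave one case open. The errors in Theorem 4.1 are chosen with knowledge of $g$, and we have not proved that independent random errors preserve (A2) when (A3) fails. We have also not optimized the exponents in the tolerances, so they describe how the required precision grows and are not a practical rule for choosing $\tau$.
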